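\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\one}{\mathbf{1}}

\title{A Pigeonhole Proof of the Iteration Bounds for 2-TBSG}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A 2-TBSG is a turn-based stochastic game between two players, here with $l$ states, $m$ actions and discount factor $\gamma$. Jia, Wen and Ye proved that every geometrically converging algorithm with parameter $M$ solves it in $\cO(Mm)$ iterations. We prove their theorem by one subtraction and the pigeonhole principle. Label each iterate with the action it plays where its value is furthest below the equilibrium value. Two iterates with the same label have errors within a factor $1-\gamma$ of each other, so a rapidly converging sequence runs out of labels. This proof needs no reduced costs, flux vectors, Bellman operators or optimality equations. The same labels give the sharper bound $\cO\bigl(\frac{ml}{1-\gamma}\log\frac{1}{1-\gamma}\bigr)$ for the simplex and the modified simplex strategy iteration.
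\end{abstract}

\section{Introduction}

In a discounted Markov decision process (MDP), one player chooses an action in every state so as to maximize the expected discounted reward. A two-player turn-based stochastic game (2-TBSG) \cite{Shapley} hands some of the states to an opponent who minimizes the same reward. Solving the game means finding an equilibrium, a pair of strategies from which neither player gains by deviating. We write $l$ for the number of states, $m$ for the number of actions and $\gamma$ for the discount factor.

The classical methods are policy iteration for MDPs \cite{Howard} and strategy iteration for games \cite{Rao}. Ye \cite{Ye} showed that policy iteration and the simplex method solve an MDP in $\cO\bigl(\frac{ml}{1-\gamma}\log\frac{l}{1-\gamma}\bigr)$ iterations. Hansen, Miltersen and Zwick \cite{HMZ} obtained $\cO\bigl(\frac{m}{1-\gamma}\log\frac{l}{1-\gamma}\bigr)$ for strategy iteration. The $l$ inside the logarithm was removed by Scherrer \cite{Scherrer} for both MDP methods, and by Akian and Gaubert \cite{AG} for strategy iteration.

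Jia, Wen and Ye \cite{JWY} introduced two simplex-type algorithms for 2-TBSGs and placed them, together with strategy iteration, in a class of \emph{geometrically converging} algorithms. Their main theorem \cite[Theorem 4.1]{JWY} states that a member of this class with parameter $M$ finds an equilibrium in $\cO(Mm)$ iterations. Hence all three algorithms are strongly polynomial for fixed $\gamma$ \cite[Theorem 4.2]{JWY}. When $\gamma$ is part of the input, the two simplex-type algorithms can take exponentially many steps \cite{Mei,QY}.

All of these upper bounds follow Ye's action elimination scheme. Its shortest form that we know is the one in \cite{AG} and \cite[Section 7]{Scherrer}, recently used again in \cite[Section 3.1]{ZY}, and it adapts to the theorem of \cite{JWY}. One assigns to each action $a$ its reduced cost $\Delta_a$ at the equilibrium, and gets the sign of $\Delta_a$ from the optimality equation. One then proves a lower and an upper bound on the largest error $g$ of a strategy,
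\begin{equation}\label{eq:old}
\max_a\Delta_a\le g\le\frac{1}{1-\gamma}\max_a\Delta_a,
\end{equation}
where $a$ ranges over the current actions of the first player. Finally one shows that the action attaining the maximum eventually disappears. In a game the opponent's reduced costs have the opposite sign. This is handled with nonlinear Bellman operators in \cite{AG,ZY}, and with the flux vector of an auxiliary strategy in \cite{JWY}.

We give a proof that needs neither the numbers $\Delta_a$ nor either half of \eqref{eq:old}. It compares two iterates directly with each other. If they play the same action at a state, the reward of that action cancels when their values are subtracted. At the state where one of them has its largest error, this shows that the other has at least $1-\gamma$ times that error. The pigeonhole principle then finishes the proof. The idea of charging each scale of the error to one action is Ye's, and measuring errors in the maximum norm follows \cite{AG,Scherrer}. Our contribution is the choice of the action and the direct comparison that it allows.

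Section~\ref{sec:pre} fixes notation. Section~\ref{sec:alg} recalls the three algorithms and checks, by standard estimates, that they converge geometrically. Section~\ref{sec:main} proves the main theorem. That proof uses only Definition~\ref{def:geo} and the relations \eqref{eq:value}--\eqref{eq:norms}, and can be read first. Section~\ref{sec:sharp} removes $l$ from the logarithm for all three algorithms. The reduction to games with two actions per state in \cite[Section 5]{JWY} is a separate result, which we do not revisit.

\section{Preliminaries}\label{sec:pre}

We keep the model and most of the notation of \cite{JWY}. Vectors are compared entrywise, and logarithms inside $\cO(\cdot)$ are read as at least $1$.

\begin{definition}
A 2-TBSG has a set $\cS$ of $l$ states, split into the states $\cS_1$ of player 1 and $\cS_2$ of player 2, and a discount factor $\gamma\in(0,1)$. Its $m$ actions are split into nonempty sets $\cA_s$, $s\in\cS$, and $\cA_i$ denotes the set of all actions of player $i$. Each action $a$ has a reward $r_a\in\mathbb{R}$ and a probability distribution $P_a$ on $\cS$, written as a row vector.
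\end{definition}

A strategy $\pi=(\pi_1,\pi_2)$ selects an action $\pi(s)\in\cA_s$ at every state, with $\pi_i$ its restriction to $\cS_i$. A subscript $\pi$ selects the rows or entries of these actions. The \emph{value vector} of $\pi$ is $v^\pi=(I-\gamma P_\pi)^{-1}r_\pi$. Equivalently,
\begin{equation}\label{eq:value}
v^\pi(s)=r_a+\gamma P_av^\pi\qquad\text{for } s\in\cS,\ a=\pi(s).
\end{equation}

\begin{definition}
We call $\pi_1$ an \emph{optimal counterstrategy} against $\pi_2$ if $v^{\pi_1,\pi_2}\ge v^{\pi_1',\pi_2}$ for all $\pi_1'$. We call $\pi_2$ an optimal counterstrategy against $\pi_1$ if $v^{\pi_1,\pi_2}\le v^{\pi_1,\pi_2'}$ for all $\pi_2'$. The strategy $\pi$ is \emph{countered} if the second property holds, and is an \emph{equilibrium} if both hold.
\end{definition}

The only result we quote is the existence theorem that the statement of the problem presupposes.

\begin{theorem}[Shapley \cite{Shapley}]
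Every 2-TBSG has an equilibrium, and each strategy of either player has an optimal counterstrategy.
\end{theorem}

Fix an equilibrium $\pi^*$ and put $v^*=v^{\pi^*}$. Directly from the definitions, a countered strategy $\pi$ satisfies the usual saddle point inequalities
\begin{equation}\label{eq:below}
v^\pi\le v^{\pi_1,\pi_2^*}\le v^*.
\end{equation}
Its \emph{largest error} $g(\pi)=\max_s\,(v^*-v^\pi)(s)$ and its \emph{total error} $G(\pi)=\one^T(v^*-v^\pi)$ therefore satisfy
\begin{equation}\label{eq:norms}
0\le g(\pi)\le G(\pi)\le l\,g(\pi).
\end{equation}

The three concrete algorithms are defined in terms of the \emph{modified rewards}
\[
r^\pi_a=r_a+\gamma P_av^\pi-v^\pi(s),\qquad a\in\cA_s,
\]
which vanish on the actions of $\pi$. The next lemma is classical (see \cite{Howard,HMZ}). We use it for those algorithms, but not for the main theorem.

\begin{lemma}\label{lem:switch}
Let $\pi$ and $\pi'$ be strategies.
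\begin{enumerate}
\item[(i)] If $(r^\pi)_{\pi'}\ge0$, then $v^{\pi'}-v^\pi\ge(r^\pi)_{\pi'}$. The same holds with both inequalities reversed.
\item[(ii)] $\pi_2$ is an optimal counterstrategy against $\pi_1$ exactly when $r^\pi\ge0$ on $\cA_2$, and $\pi_1$ is one against $\pi_2$ exactly when $r^\pi\le0$ on $\cA_1$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:value}, $(I-\gamma P_{\pi'})(v^{\pi'}-v^\pi)=(r^\pi)_{\pi'}$. Thus $v^{\pi'}-v^\pi=\sum_{k\ge0}(\gamma P_{\pi'})^k(r^\pi)_{\pi'}$, which gives (i). If $r^\pi\ge0$ on $\cA_2$, then (i) gives $v^{\pi_1,\pi_2'}\ge v^\pi$ for every $\pi_2'$. If $r^\pi_a<0$ for some $a\in\cA_2$, then by (i) switching to $a$ alone lowers the value at the state of $a$. The statement for player 1 is symmetric.
\end{proof}

\section{Algorithms with Geometric Convergence}\label{sec:alg}

For a countered strategy $\pi$, define a vector $\rho^\pi\ge0$ by
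\[
\rho^\pi(s)=\max_{a\in\cA_s}r^\pi_a\quad(s\in\cS_1),\qquad\rho^\pi(s)=0\quad(s\in\cS_2).
\]
By Lemma~\ref{lem:switch}(ii), $\pi$ is an equilibrium exactly when $\rho^\pi=0$. The three algorithms studied in \cite{JWY} are instances of Algorithm~\ref{alg}, with the following update rules. Ties are broken arbitrarily.
\begin{itemize}
\item \emph{Strategy iteration} takes an action of largest modified reward at every state of $\cS_1$.
\item \emph{Simplex strategy iteration} makes one switch, to an action of largest modified reward in $\cA_1$.
\item \emph{Modified simplex strategy iteration} tries each single switch of player 1, lets player 2 counter it optimally, and keeps a resulting strategy $\pi'$ with the largest $\one^Tv^{\pi'}$.
\end{itemize}

\begin{algorithm}[ht]
\caption{The Common Form of the Three Algorithms}\label{alg}
\begin{algorithmic}[1]
\State Take any $\pi_1^1$ and an optimal counterstrategy $\pi_2^1$ against it. Set $n\gets1$.
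\While{$\rho^{\pi^n}\ne0$}
\State Obtain $\pi_1^{n+1}$ from $\pi^n$ by the update rule.
\State Let $\pi_2^{n+1}$ be an optimal counterstrategy against $\pi_1^{n+1}$, and set $n\gets n+1$.
\EndWhile
\State \Return $\pi^n$.
\end{algorithmic}
\end{algorithm}

A run that stops is regarded as repeating its last strategy forever. Throughout we abbreviate
\[
g_n=g(\pi^n),\qquad G_n=G(\pi^n),\qquad\theta=\frac{1-\gamma}{l}\in(0,1).
\]

\begin{definition}[{\cite[Definition 3.1]{JWY}}]\label{def:geo}
An algorithm producing strategies $\pi^1,\pi^2,\dots$ is \emph{geometrically converging} with parameter $M$, a positive integer, if for all $n\ge1$:
\begin{enumerate}
\item[(a)] $\pi^n$ is countered;
\item[(b)] $r^{\pi^n}\ge0$ on the actions of $\pi_1^{n+1}$;
\item[(c)] if $G_{n+1}=G_n$, then $\pi^n$ is an equilibrium;
\item[(d)] $G_{n+M}\le\theta^2G_n$.\footnote{The factor is printed as $(1-\gamma)^2/n^2$ in that definition, but is verified and used in \cite{JWY} as $(1-\gamma)^2/l^2$. The printed condition implies (d) for $n\ge l$, so the $\cO(Mm)$ bound below holds under either reading.}
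\end{enumerate}
\end{definition}

We first record the progress made in one step. These estimates are known \cite{Ye,HMZ,Scherrer,JWY}, and we derive them together.

\begin{lemma}\label{lem:step}
Under each of the three rules,
\begin{equation}\label{eq:step}
G_n-G_{n+1}\ge\|\rho^{\pi^n}\|_\infty\ge(1-\gamma)g_n.
\end{equation}
Strategy iteration also satisfies $g_{n+1}\le\gamma g_n$.
\end{lemma}

\begin{proof}
Let $\pi$ be countered. Take $a=\pi^*(s)$ if $s\in\cS_1$, and $a=\pi(s)$ if $s\in\cS_2$. In both cases $r^\pi_a\le\rho^\pi(s)$ and $r^{\pi^*}_a\ge0$, where the second case uses Lemma~\ref{lem:switch}(ii). Hence
\begin{equation}\label{eq:local}
(v^*-v^\pi)(s)=r^\pi_a-r^{\pi^*}_a+\gamma P_a(v^*-v^\pi)\le\rho^\pi(s)+\gamma g(\pi).
\end{equation}
Maximizing over $s$ gives the second inequality of \eqref{eq:step}.

Now let $\pi=\pi^n$ and $\pi'=\pi^{n+1}$. If $\rho^\pi=0$, then $\pi'=\pi$ and $g_n=0$, and we are done. Otherwise, since $r^\pi\ge0$ on $\cA_2$, Lemma~\ref{lem:switch}(i) applies to the first two rules whatever player 2 replies. For strategy iteration it gives $v^{\pi'}-v^\pi\ge\rho^\pi$. This yields \eqref{eq:step}, and together with \eqref{eq:local} it yields $g_{n+1}\le\gamma g_n$. For the simplex rule it shows that no value falls and that the value of the switched state rises by at least $\|\rho^\pi\|_\infty$. The modified rule lowers $G$ at least as much, because the simplex switch is among its candidates.
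\end{proof}

\begin{proposition}\label{prop:geo}
Strategy iteration is geometrically converging with $M=\bigl\lceil\frac{3}{1-\gamma}\ln\frac{l}{1-\gamma}\bigr\rceil$. The simplex and the modified simplex strategy iteration are geometrically converging with $M=\bigl\lceil\frac{2l}{1-\gamma}\ln\frac{l}{1-\gamma}\bigr\rceil$.
\end{proposition}

\begin{proof}
Property (a) holds by construction, and (c) follows from \eqref{eq:step}. Property (b) needs checking only for the modified rule. There, a switch with negative modified reward would give $v^{\pi^{n+1}}\le v^{\pi_1^{n+1},\pi_2^n}\le v^{\pi^n}$ by Lemma~\ref{lem:switch}(i), contradicting \eqref{eq:step} and $\rho^{\pi^n}\ne0$.

For (d), combine Lemma~\ref{lem:step} with \eqref{eq:norms}. Strategy iteration has $G_{n+M}\le l\gamma^MG_n\le l\theta^3G_n\le\theta^2G_n$. The other two rules have $G_{n+1}\le(1-\theta)G_n$, so $G_{n+M}\le e^{-\theta M}G_n\le\theta^2G_n$.
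\end{proof}

\section{Strongly Polynomial Complexity by the Pigeonhole Principle}\label{sec:main}

For each countered strategy $\pi$, choose a state $s$ at which $v^*-v^\pi$ is largest, and call the action $\pi(s)$ the \emph{label} of $\pi$.

\begin{lemma}\label{lem:label}
If $\pi$ and $\pi'$ are countered and $\pi'$ uses the label of $\pi$, then $g(\pi')\ge(1-\gamma)g(\pi)$.
\end{lemma}

\begin{proof}
Let $a=\pi(s)=\pi'(s)$ be the label of $\pi$. By the choice of $s$, then \eqref{eq:value}, then \eqref{eq:below},
\[
g(\pi)-g(\pi')\le v^{\pi'}(s)-v^\pi(s)=\gamma P_a(v^{\pi'}-v^\pi)\le\gamma P_a(v^*-v^\pi)\le\gamma g(\pi).\qedhere
\]
\end{proof}

\begin{theorem}[{\cite[Theorem 4.1]{JWY}}]\label{thm:main}
For every geometrically converging algorithm with parameter $M$, the strategy $\pi^{mM+1}$ is an equilibrium. In particular, $\cO(Mm)$ iterations suffice.
\end{theorem}

\begin{proof}
Let $n\ge1$. Two of the $m+1$ strategies $\pi^n,\pi^{n+M},\dots,\pi^{n+mM}$ have the same label, say $\pi^i$ and $\pi^j$ with $i<j$. By \eqref{eq:norms}, Lemma~\ref{lem:label} and (d),
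\[
\theta G_i\le(1-\gamma)g_i\le g_j\le G_j\le\theta^2G_i.
\]
Since $0<\theta<1$, we get $G_i=0$, and then $G_{n+mM}=0$ by (d). Taking $n=1$ and $n=2$ gives $G_{mM+1}=G_{mM+2}$, so $\pi^{mM+1}$ is an equilibrium by (c).
\end{proof}

The bounds for the three algorithms are now immediate.

\begin{theorem}[{\cite[Theorem 4.2]{JWY}}]\label{thm:three}
Strategy iteration stops at an equilibrium after $\cO\bigl(\frac{m}{1-\gamma}\log\frac{l}{1-\gamma}\bigr)$ iterations. The simplex and the modified simplex strategy iteration do so after $\cO\bigl(\frac{ml}{1-\gamma}\log\frac{l}{1-\gamma}\bigr)$ iterations.
\end{theorem}

\begin{proof}
Insert the parameters from Proposition~\ref{prop:geo} into Theorem~\ref{thm:main}.
\end{proof}

\begin{remark}
Lemma~\ref{lem:label} could also be deduced from the statewise estimates behind \eqref{eq:old}, as written in \cite[Section 3.1]{ZY}, by eliminating $\Delta_a$ between them. The direct proof shows how little is needed. It does not ask who owns $s$, and it holds with $v^*$ replaced by any vector that dominates the values under consideration, whether or not that vector solves an optimality equation. Likewise, the proof of Theorem~\ref{thm:main} uses neither property (b) nor any monotonicity from one iteration to the next.
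\end{remark}

\section{Removing the Number of States from the Logarithm}\label{sec:sharp}

For the three concrete algorithms we can bypass the parameter $M$ and count directly how often each label occurs. The first bound below is due to \cite{AG,Scherrer}. A bound of the same order as the second was proved for the simplex method on MDPs in \cite[Theorem 4]{Scherrer}, by tracking the number of switches at every state. For the modified rule, the best general bound we know of is that of Theorem~\ref{thm:three}; see also \cite[Section 6.4]{QY}.

\begin{theorem}\label{thm:sharp}
Strategy iteration makes at most $m\bigl(1+\frac{1}{1-\gamma}\ln\frac{1}{1-\gamma}\bigr)$ updates. The simplex and the modified simplex strategy iteration each make at most
\[
\frac{2ml}{1-\gamma}\Bigl\lceil\log_2\frac{1}{1-\gamma}\Bigr\rceil
\]
updates.
\end{theorem}

\begin{proof}
Fix an action, and let $N$ be the set of indices $n$ such that $\pi^n$ has this label and is not an equilibrium. This set is finite by Theorem~\ref{thm:three}, and we may assume it is nonempty. Put $x=\max_{n\in N}g_n$. Then $x>0$, since \eqref{eq:step} gives $G_n>0$ for $n\in N$. By Lemma~\ref{lem:label},
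\[
g_n\in[(1-\gamma)x,\;x]\qquad\text{for all }n\in N.
\]

For strategy iteration, $g_{n+1}\le\gamma g_n$ forces $\gamma^{|N|-1}\ge1-\gamma$. Hence $|N|\le1+\frac{1}{1-\gamma}\ln\frac{1}{1-\gamma}$.

For the other two rules, cover $[(1-\gamma)x,x]$ by $\bigl\lceil\log_2\frac{1}{1-\gamma}\bigr\rceil$ intervals of the form $[y,2y]$ with $y>0$. At the first iteration with $g_n\in[y,2y]$ we have $G_n\le2ly$. By \eqref{eq:step}, every such iteration lowers $G$ by at least $(1-\gamma)y$. Since $G$ never increases and stays nonnegative, there are at most $\frac{2l}{1-\gamma}$ such iterations. Hence $|N|\le\frac{2l}{1-\gamma}\bigl\lceil\log_2\frac{1}{1-\gamma}\bigr\rceil$.

Summing over the $m$ actions gives both bounds.
\end{proof}

\begin{remark}
If $g(\pi)>0$, the label of $\pi$ belongs to player 1, by \eqref{eq:local}. It is also not used by $\pi^*$, by Lemma~\ref{lem:label} with $\pi'=\pi^*$. So $m$ may be replaced by $|\cA_1|-|\cS_1|$ in the explicit bounds of Theorems~\ref{thm:main} and~\ref{thm:sharp}, as in \cite{AG}.
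\end{remark}

\section{Conclusion}

The $\cO(Mm)$ bound of Jia, Wen and Ye rests on a single fact: the action played at the state of largest error determines that error up to a factor $1-\gamma$. This fact comes from subtracting two value equations, and the theorem follows because there are only $m$ actions. Counting the occurrences of each label also shows that both simplex-type algorithms need only $\cO(ml)$ iterations when the discount factor is fixed.

\end{document}
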